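# Precise Gaps Between Sequential and Fixed Design Regrets for Log-loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on the sequential minimax regret under logarithmic loss are usually derived from the fixed design regret. We ask whether this method finds the right constant in front of $\log T$ for Lipschitz parametric classes. It does not, and we determine exactly how far off it can be. For any class of experts, a fixed design constant $\gamma<1$ forces a sequential constant of at most $\gamma/(1-\gamma)$. From this we obtain all pairs of constants possible for Lipschitz classes with $d$ parameters. Their largest ratio is $d+1$. For semialgebraic classes, such as ReLU networks, the largest ratio is $2$.

The gap already appears for the class $|\langle w,x\rangle|$, for which we find both regrets for all $d$ and $T$. With $\tau=T/d^{3/2}\ge3$, they equal $(d-\frac12)\log\tau$ and $\frac d2\log\tau+\frac{d-1}2\log\log\tau$ up to $O(d)$. For $\tau\le3$ both are $\Theta(T^{2/3})$, with no logarithmic factor.

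## 1 Introduction

In each round $t\le T$ a learner sees a feature $x_t\in\mathcal X$, predicts $\hat y_t\in[0,1]$, and then sees a label $y_t\in\{0,1\}$. It pays $\ell(\hat y_t,y_t)=-y_t\log\hat y_t-(1-y_t)\log(1-\hat y_t)$. Its regret against a class $\mathcal H\subset[0,1]^{\mathcal X}$ is
$$R=\sum_t\ell(\hat y_t,y_t)-\inf_{h\in\mathcal H}\sum_t\ell(h(x_t),y_t).$$

**Fixed Design:** All features are announced before the first round, and
$$r^*_T(\mathcal H)=\sup_{x^T}\inf_{\hat y_1}\sup_{y_1}\cdots\inf_{\hat y_T}\sup_{y_T}R.$$

**Sequential Design:** Each feature may depend on the past, and
$$r^a_T(\mathcal H)=\sup_{x_1}\inf_{\hat y_1}\sup_{y_1}\cdots\sup_{x_T}\inf_{\hat y_T}\sup_{y_T}R.$$

We compare the leading constants
$$\gamma^*=\limsup_{T\to\infty}\frac{r_T^*(\mathcal H)}{\log T},\qquad \gamma^a=\limsup_{T\to\infty}\frac{r_T^a(\mathcal H)}{\log T}.$$

Wu, Heidari, Grama and Szpankowski [1] proved that $\gamma^a\le d$ for Lipschitz classes with $d$ parameters, and that $\gamma^a\le d/2$ when the log-likelihood has bounded Hessian. They matched both constants with fixed designs, and observed that the fixed design regret often indicates the leading growth of the sequential one. This raises our question: *for a given Lipschitz class, what does $\gamma^*$ tell us about $\gamma^a$?*

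**Main Contributions.** Table 1 collects the results. Theorem 1 bounds $\gamma^a$ by a function of $\gamma^*$ with no assumption on the class. Theorem 2 shows that this bound and three elementary restrictions are the only constraints for Lipschitz classes.

Theorem 3 shows that a semialgebraic Lipschitz class always has the classical constant, half its dimension, under the worst fixed design. Its sequential constant can be twice as large. Fixed designs therefore cannot establish the constant $d$ of [1] for any such class, although very simple ones attain it.

Theorems 4 and 5 treat generalized linear classes in every dimension. They close the logarithmic gap in [1, Example 2].

*Table 1: Summary of results ($\tau=T/d^{3/2}$).*

| Class | Bounds | Comment |
|---|---|---|
| Any class with $\gamma^*<1$ | $\gamma^a\le\gamma^*/(1-\gamma^*)$ | Theorem 1 |
| Lipschitz, $d$ parameters | all pairs $(\gamma^*,\gamma^a)$; largest ratio $d+1$ | Theorem 2 |
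| Semialgebraic Lipschitz, dimension $k$ | $\gamma^*=k/2$, $\gamma^a\le k$; largest ratio $2$ | Theorem 3 |
| $1$-Lipschitz link, any $d$ | $r^a_T\le4T^{2/3}$ | Theorem 4 |
| $\lvert\langle w,x\rangle\rvert$, $\tau\ge3$ | both regrets up to $O(d)$ | Theorem 5 |
| $\lvert\langle w,x\rangle\rvert$, $\tau\le3$ | both regrets are $\Theta(T^{2/3})$ | Theorem 5 |

**Related Work.** That $r^*_T$ can be much smaller than $r_T^a$ for general classes is shown in [3]. The journal version [2] of [1] studies the worst Lipschitz link, obtaining $\Theta(d\log T)$ in low dimension and $\tilde O(T^{2/3})$ in high dimension on the Euclidean ball. The constant $d/2$ for smooth models appears in [6, 7, 8]. Fixed design regret for smooth links with growing weights is analyzed in [9].

Chaining for log-loss was developed in [10] and, in the Hellinger metric, in [11]. The bounds of [11] hold up to logarithmic factors, so they do not resolve leading constants. Estimation of the point where an intensity vanishes is studied in [12], and the advantage of adaptive queries is well known in active learning [13].

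Several of our tools are borrowed. Smooth truncation comes from [1], and comparison with a Gaussian posterior comes from [7]. Lemma 5 is a noisy analogue of Bondy's theorem [14], proved with a separating tree as in [15] and a region-growing argument as in [22]. Theorem 3 uses polynomial partitioning [16]. The construction for Theorem 2 resembles Kaufman's singular map [20], and the fixed point in Appendix F resembles Lewis weights [21].

## 2 Problem Formulation and Preliminaries

Logarithms are natural unless a base is shown, and $c,C$ denote positive constants that may change from line to line. A *Lipschitz class* is $\mathcal H_f=\{f(w,\cdot):w\in\mathcal W\}$, where $\mathcal W\subset\mathbb R^d$ is a convex body and the functions $f(\cdot,x)$ have a common Lipschitz constant.

A *tree* $\mathbf x$ assigns a feature $x_t(y^{t-1})$ to every label history. Sequences are special trees. Let $P_h$ be the law of $y^T$ when $y_t$ is Bernoulli with mean $h(x_t(y^{t-1}))$. The Shtarkov sum is $S(\mathcal H|\mathbf x)=\sum_{y}\sup_hP_h(y)$.

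**Lemma 1** ([4]; [5]). *The regret $r_T^*(\mathcal H)$ is the supremum of $\log S(\mathcal H|\mathbf x)$ over sequences of length $T$. The regret $r_T^a(\mathcal H)$ is its supremum over trees of depth $T$.*

The sum $S$ is subadditive in $\mathcal H$, is unchanged by adding uniform limits to $\mathcal H$, and does not decrease when rounds are appended.

**Lower Bounds.** If the labels identify each of $N$ experts with probability at least $1/2$, then $S\ge N/2$. Suppose a parameter ranging over an interval of length $l$ can be estimated within $\varepsilon$ with probability at least $1/2$. Taking parameters spaced $3\varepsilon$ apart gives
$$S\ge l/(6\varepsilon).\tag{1}$$
In particular, $n$ Bernoulli trials whose common mean ranges over an interval of length $l$ have $S\ge l\sqrt n/6$. The next lemma, proved in Appendix A, is the simplest instance of the gap.

**Lemma 2.** *Let $0<\beta\le1$, and consider the experts $s\mapsto\beta|\theta-s|$ with $\theta,s\in[0,1]$. Put $m=n\beta$. Some tree of depth $n$ has $S\ge cm$. Some sequence of length $n$, not depending on $\beta$, has $S\ge c\sqrt{m\log(2+m)}$. The constant $c$ is absolute.*

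**Upper Bounds.** The smooth truncation $\tilde h=(h+\alpha)/(1+2\alpha)$ satisfies $P_h\le(1+2\alpha)^TP_{\tilde h}$. It gives $r_T^a\le k\log T+O(1)$ for Lipschitz families indexed by a bounded subset of $\mathbb R^k$ [1, Theorems 1 and 2].

The Bayesian predictor with prior $\mu$ has total loss $-\log\int P_v(y)\,d\mu(v)$. We estimate such integrals by Jensen's inequality:
$$\log\int F\,d\mu\ge\mathbb E_\nu\log F-\mathrm{KL}(\nu\|\mu).\tag{2}$$

Let $\varphi(p)=\arcsin\sqrt p$ and $\rho(h,h')=\sup_x|\varphi(h(x))-\varphi(h'(x))|$. For a tree $\mathbf x$ and $B\subset\mathcal H$, define
$$V(B)=\sum_{t=1}^T\max_{y^{t-1}}\Big(\operatorname*{osc}_{h\in B}\varphi\big(h(x_t(y^{t-1}))\big)\Big)^2,$$
where $\operatorname{osc}=\sup-\inf$. The following chaining bound is proved in Appendix B.

**Lemma 3.** *Let $B_0$ be the level-$0$ set of a hierarchy in which every level-$j$ set $B$ has $V(B)\le4^{-j}v$ and is a union of at most $K_j$ sets of level $j+1$. Then for all $\lambda\ge1$,*
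$$\log S(B_0|\mathbf x)\le8\lambda v+\frac1\lambda\sum_{j\ge0}2^{-j}\log K_j.$$

## 3 Main Results

**General Results.** We begin with a bound that holds for every class.

**Theorem 1.** *If $\gamma^*(\mathcal H)<1$, then*
$$\gamma^a(\mathcal H)\le\frac{\gamma^*(\mathcal H)}{1-\gamma^*(\mathcal H)}.$$

The hypothesis cannot be weakened, since threshold functions on $[0,1]$ have $\gamma^*=1$ and $\gamma^a=\infty$. The proof uses two lemmas.

**Lemma 4.** *If for every $\varepsilon\le1$ the class $\mathcal H$ is a union of $O(\varepsilon^{-D})$ sets of $\rho$-diameter at most $\varepsilon$, then $\gamma^a\le D/2$.*

*Proof.* Cover $\mathcal H$ by $O(T^{D/2})$ sets of diameter at most $T^{-1/2}$. Subdivide them so that level-$j$ sets have diameter at most $2^{-j}T^{-1/2}$. On any tree, Lemma 3 applies with $v=1$ and $\log K_j=O(j+\log T)$. With $\lambda=\sqrt{\log T}$, each initial set has $\log S=O(\sqrt{\log T})$. Subadditivity and Lemma 1 finish the proof. ∎

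**Lemma 5.** *If $\mathcal H$ contains $N\ge2$ experts at pairwise $\rho$-distance greater than $\varepsilon$, then $r_n^*(\mathcal H)\ge\log N-2$ for all $n\ge CN\varepsilon^{-2}\log^5(2N)$.*

Lemma 5 is proved in Appendix C.

*Proof of Theorem 1.* Take $\gamma^*<\beta<1$, so that $r_n^*\le\beta\log n+C$ for all $n$. By Lemma 5, the size $N$ of any finite $\varepsilon$-separated set satisfies
$$N\le C\big(N\varepsilon^{-2}\log^5(2N)\big)^\beta.$$
Hence $N=O(\varepsilon^{-D})$ for every $D>2\beta/(1-\beta)$. A maximal separated set gives a cover by sets of diameter at most $2\varepsilon$. Apply Lemma 4 and let $\beta\downarrow\gamma^*$. ∎

**Lipschitz Parametric Class.** We can now answer our question completely. The proof is in Appendix D.

**Theorem 2.** *Fix a convex body $\mathcal W\subset\mathbb R^d$. The pairs $(\gamma^*,\gamma^a)$ attained by Lipschitz classes on $\mathcal W$ are exactly $(0,0)$ and the pairs satisfying*
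$$\frac12\le\gamma^*\le\gamma^a\le d,\qquad\gamma^*\ge\frac{\gamma^a}{1+\gamma^a}.$$
*In particular, the largest value of $\gamma^a/\gamma^*$ is $d+1$.*

**Semialgebraic Lipschitz Class.** The extreme classes in Theorem 2 have structure at infinitely many scales. Now suppose that $\mathcal W$, $\mathcal X$ and $f$ are semialgebraic. This covers ReLU networks of fixed architecture with bounded weights and inputs, with output clipped to $[0,1]$.

By definable choice [18, Chapter 6], some semialgebraic set $\mathcal W_0\subset\mathcal W$ contains exactly one parameter for each expert. We call $k=\dim\mathcal W_0$ the dimension of the class. It equals $d$ when the parametrization is injective.

**Theorem 3.** *A semialgebraic Lipschitz class of dimension $k\ge1$ satisfies*
$$\frac k2\log T-O(1)\le r_T^*\le\frac k2\log(T\log T)+O(1),\qquad r_T^a\le k\log T+O(1),$$
*with constants depending on the class. Both upper bounds are attained up to $O(1)$ by $f(w,(i,s))=|w_i-s|$, where $w\in[0,1]^k$, $i\in\{1,\dots,k\}$ and $s\in[0,1]$.*

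The proof is in Appendix E. No differentiability is assumed, and the probabilities may reach $0$ and $1$.

**Large Growth.** We now let $d$ vary with $T$. Features lie in the Euclidean unit ball, and all constants are absolute. We first show that the truncated Bayesian algorithm of [1] benefits from a Gaussian prior.

**Theorem 4.** *Let $f:\mathbb R\to[0,1]$ be $1$-Lipschitz, and let $\mathcal W\subset\mathbb R^d$ be covered by $N$ Euclidean balls of radius $\delta$. The class $\{f(\langle w,\cdot\rangle):w\in\mathcal W\}$ satisfies*
$$r_T^a\le\log N+4(\delta T)^{2/3}.$$
*For the unit ball this gives $r_T^a\le4T^{2/3}$ in every dimension.*

*Proof.* Put $\sigma=(\delta^2/(4T))^{1/3}$ and $\alpha=2\sigma$. Let $\mu$ be the uniform mixture of the laws $\mathcal N(w_i,\sigma^2I)$, where $w_i$ are the centers of the balls. Run the Bayesian predictor with prior $\mu$ on the $\alpha$-truncated experts, whose likelihoods we denote by $\tilde P_v$.

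Fix the data and $w\in\mathcal W$ with $P_w(y)>0$. For $\nu=\mathcal N(w,\sigma^2I)$ we have $\mathrm{KL}(\nu\|\mu)\le\log N+\delta^2/(2\sigma^2)$.

Consider a round in which $w$ gives probability $p$ to the observed label. The truncated expert $v\sim\nu$ gives it probability at least $A/(1+2\alpha)$, where $A=(p-\sigma|G|)_++\alpha$ and $G$ is standard normal. Since $1\le(p+\alpha)/A\le1+\sigma|G|/\alpha$,
$$\log\frac pA\le\frac{\sigma|G|-\alpha}A\le\frac{\sigma|G|+\sigma^2G^2/\alpha-\alpha}{p+\alpha}.$$
The right side has negative mean. Therefore (2) gives
$$\log\frac{P_w(y)}{\int\tilde P_v(y)\,d\mu}\le\log N+\frac{\delta^2}{2\sigma^2}+4\sigma T\le\log N+4(\delta T)^{2/3}.\tag{3}$$
This is the claimed bound. ∎

For comparison, the covering bound of [1] gives $\log N+2\delta T$. Our last result is proved in Appendix F.

**Theorem 5.** *Let $\mathcal H=\{|\langle w,\cdot\rangle|:w\in\mathbb R^d,\ \|w\|_2\le1\}$ and $\tau=T/d^{3/2}$. If $\tau\ge3$, then*
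$$r_T^a=\Big(d-\frac12\Big)\log\tau+O(d),\qquad r_T^*=\frac d2\log\tau+\frac{d-1}2\log\log\tau+O(d),$$
*where both error terms are bounded in absolute value by $Cd$. If $\tau\le3$, both regrets are $\Theta(T^{2/3})$.*

Adaptive features can search for the hyperplane on which the expert vanishes. This doubles the cost of the $d-1$ coordinates describing the direction of $w$, while the cost of its length is unchanged.

## 4 Conclusion

For Lipschitz classes with $d$ parameters, a fixed design always captures at least a fraction $1/(d+1)$ of the leading constant of the sequential regret. For semialgebraic ones it captures at least one half. Both fractions are optimal. We leave open how to compute $\gamma^a\in[k/2,k]$ for a given semialgebraic class from its singularities.

## References

[1] C. Wu, M. Heidari, A. Grama, W. Szpankowski. Precise regret bounds for log-loss via a truncated Bayesian algorithm. *NeurIPS*, 2022.

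[2] C. Wu, M. Heidari, A. Grama, W. Szpankowski. Regret bounds for log-loss via Bayesian algorithms. *IEEE Trans. Inf. Theory*, 2023.

[3] C. Wu, M. Heidari, A. Grama, W. Szpankowski. Sequential vs. fixed design regrets in online learning. *ISIT*, 2022.

[4] Y. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 1987.

[5] Z. Liu, I. Attias, D. Roy. Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. arXiv:2410.03849.

[6] J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Inf. Theory*, 1996.

[7] S. Kakade, A. Ng. Online bounds for Bayesian algorithms. *NIPS*, 2004.

[8] G. Shamir. Logistic regression regret: what's the catch? *COLT*, 2020.

[9] M. Drmota, P. Jacquet, W. Szpankowski. Sharp minimax regret for general classes with unbounded weights. arXiv:2612.12938.

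[10] N. Cesa-Bianchi, G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 2001.

[11] Z. Jia, Y. Polyanskiy, A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. arXiv:2503.17823.

[12] S. Dachian. Estimation of the location of a 0-type or ∞-type singularity by Poisson observations. arXiv:math/0611043.

[13] R. Castro, R. Nowak. Minimax bounds for active learning. *IEEE Trans. Inf. Theory*, 2008.

[14] J. A. Bondy. Induced subsets. *J. Combin. Theory B*, 1972.

[15] S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.

[16] L. Guth. Polynomial partitioning for a set of varieties. *Math. Proc. Cambridge Philos. Soc.*, 2015.

[17] T. Cover, E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inf. Theory*, 1996.

[18] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

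[19] J. Pila, A. Wilkie. The rational points of a definable set. *Duke Math. J.*, 2006.

[20] R. Kaufman. A singular map of a cube onto a square. *J. Differential Geom.*, 1979.

[21] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[22] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.

## A Proof of Lemma 2

Since $S\ge1$, we may assume that $m$ is large.

**The tree.** Let $J$ be the largest integer with $400\cdot2^J\le m$, and let $I_0=[0,1]$. At stage $j<J$ we have an interval $I_j$ of length $2^{-j}$. Present its left endpoint $s$ for
$$n_j=\big\lceil100(3/2)^{J-1-j}2^j/\beta\big\rceil$$
rounds. Put $\hat\theta=s+\bar y/\beta$, where $\bar y$ is the mean label in this stage. Choose $I_{j+1}\subset[0,1]$ of length $2^{-j-1}$ containing all points of $[0,1]$ within $2^{-j-2}$ of $\hat\theta$.

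If $\theta\in I_j$, then $\hat\theta$ is unbiased with variance at most $2^{-j}/(n_j\beta)$. By Chebyshev's inequality, $\theta\notin I_{j+1}$ with conditional probability at most $0.16(2/3)^{J-1-j}$. These probabilities sum to less than $1/2$, and $\sum_jn_j\le400\cdot2^J/\beta\le n$. So (1) gives $S\ge2^J/6\ge cm$.

**The sequence.** We may assume that $n$ is even. Present $0$ for $n/2$ rounds, and then the points $s_t=2t/n$ for $1\le t\le n/2$. Restrict to $\theta\in[1/2,1]$. The first half gives an unbiased estimate $\tilde\theta$ with variance at most $2/m$. Thus $|\tilde\theta-\theta|\le\delta:=3/\sqrt m$ with probability at least $7/9$.

Condition on such a value of $\tilde\theta$, and keep the points $s_t\le\tilde\theta-2\delta$. Let $y_t$ be the label at $s_t$. The variables $s_t+y_t/\beta$ are independent, with mean $\theta$ and variance at most $2(\tilde\theta-s_t)/\beta$. Their average with weights proportional to $1/(\tilde\theta-s_t)$ has variance at most
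$$\frac2{\beta\sum_t(\tilde\theta-s_t)^{-1}}\le\frac C{m\log m},$$
because the grid spacing is at most $\delta$ and $\tilde\theta\ge1/3$. This average is within $C/\sqrt{m\log m}$ of $\theta$ with conditional probability at least $3/4$. Now apply (1). ∎

## B Proof of Lemma 3

For a set $B$ and a node of the tree, let $[l,u]$ be the smallest closed interval containing the predictions of $B$. Let $q$ be the point of $[l,u]$ nearest to $1/2$. These values define a law $Q_B$ on label sequences.

Consider one node with $0<q<1$, and take $p\in[l,u]$. The likelihood ratio of $p$ to $q$ is
$$1+Z,\qquad Z=\frac{(p-q)(y-q)}{q(1-q)}.$$
By symmetry, assume $p\le q\le1/2$. Tilting $\mathrm{Bern}(q)$ by $e^{-sy}$ with $s\ge0$ does not increase its variance. Hence $\mathbb E_qe^{-s(y-q)}\le e^{s^2q(1-q)/2}$. For $a\ge1$ we obtain
$$\mathbb E_q(1+Z)^a\le\mathbb E_qe^{aZ}\le\exp\frac{a^2(p-q)^2}{2q(1-q)}\le\exp\big(2a^2(\varphi(u)-\varphi(l))^2\big).$$
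The last step holds because $\varphi'\ge1/(2\sqrt{q(1-q)})$ on $[l,u]$. If $q\in\{0,1\}$, then $l=u$ and the ratio is $1$ almost surely.

Conditioning round by round gives, for $B'\subset B$,
$$\mathbb E_{Q_B}(Q_{B'}/Q_B)^a\le e^{2a^2V(B)}.\tag{4}$$

Let $F_B=\sup_{h\in B}P_h/Q_B$, and take its norms under $Q_B$. For a child $B'$ of $B$, put $L=Q_{B'}/Q_B$. By Cauchy–Schwarz and (4),
$$\mathbb E_{Q_B}(F_{B'}L)^\lambda\le\big(\mathbb E_{Q_{B'}}F_{B'}^{2\lambda}\big)^{1/2}\big(\mathbb E_{Q_B}L^{2\lambda-1}\big)^{1/2}\le\|F_{B'}\|_{2\lambda}^\lambda\,e^{4\lambda^2V(B)}.$$
Since $F_B=\max_{B'}F_{B'}L$, a level-$j$ set satisfies
$$\log\|F_B\|_\lambda\le\frac{\log K_j}\lambda+4\lambda V(B)+\max_{B'}\log\|F_{B'}\|_{2\lambda}.$$

Iterate this inequality, using exponent $2^j\lambda$ at level $j$. Each one-round ratio is at most $1+2(u-l)$, and $\varphi'\ge1$. So $F_B\le\exp(2\sqrt{TV(B)})$, and the remainder vanishes in the limit. Finally, $S(B_0|\mathbf x)=\|F_{B_0}\|_1\le\|F_{B_0}\|_\lambda$. ∎

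## C Proof of Lemma 5

Put $\zeta=1/\log_2N$, $M=\lceil\log N/\log(1+\zeta)\rceil$ and $\eta=\varepsilon/(3M)$. Note that $M=O(\log^2(2N))$.

Let $B$ consist of $m\ge2$ of the given experts. Choose $x$ at which their values $\varphi(h(x))$ have range greater than $\varepsilon$. After reflecting these values if necessary, their minimum $z$ lies at least $\varepsilon/2$ below a median. Let $n_i$ count the values that are at most $z+i\eta$. Then $1\le n_0\le n_M\le m/2$, so $n_{i+1}\le(1+\zeta)n_i$ for some $i<M$.

Let $B_1$ contain the experts counted by $n_i$, and let $B_2$ contain those not counted by $n_{i+1}$. Discard the others. The two sets are nonempty, the feature $x$ separates them by $\eta$, and
$$|B_1|\le m/2,\qquad(1+\zeta)|B_1|+|B_2|\ge m.$$

Repeat on $B_1$ and $B_2$ until only singletons remain. By induction, the number of surviving members of $B$ is at least
$$\big((1+\zeta)|B_1|+|B_2|\big)(1+\zeta)^{-\log_2m}\ge m(1+\zeta)^{-\log_2m}.$$
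We thus obtain $N'\ge N/e$ experts and fewer than $N$ features, such that each pair of these experts is $\eta$-separated on some feature.

Present each feature $\lceil2\eta^{-2}\log N\rceil$ times. This takes $O(N\varepsilon^{-2}\log^5(2N))$ rounds. The Bhattacharyya coefficient of $\mathrm{Bern}(p)$ and $\mathrm{Bern}(q)$ is $\cos(\varphi(p)-\varphi(q))$, and $\cos\eta\le e^{-\eta^2/2}$. Hence each surviving pair satisfies
$$\sum_y\min(P_h,P_{h'})\le\sum_y\sqrt{P_hP_{h'}}\le1/N.$$
The inequality $\max_ip_i\ge\sum_ip_i-\sum_{i<j}\min(p_i,p_j)$ now gives $S\ge N'/2\ge N/(2e)$. ∎

## D Proof of Theorem 2

**Necessity.** If every $f(\cdot,x)$ is constant, both regrets vanish. Otherwise the range of some $f(\cdot,x)$ contains an interval, and (1) gives $\gamma^*\ge1/2$. The other inequalities follow from Lemma 1, the Lipschitz bound of [1], and Theorem 1.

**Two families.** Fix $\beta\in[1/2,d]$. We construct nested cubes in $[0,1]^d$, with side $l_j=2^{-j}(\frac12+\frac1{j+2})$ at level $j$. To do so, divide each level-$(j-1)$ cube into $2^d$ equal subcubes, and keep the concentric cube of side $l_j$ in each. Put
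$$g_j=\frac{2^{-j}}{2(j+1)(j+2)},\qquad p_j=\frac{2^{-jd/\beta}}{2(j+1)(j+2)}\le g_j.$$
The number $g_j$ is the margin between a level-$j$ cube and the boundary of its subcube.

For a cube $Q$ of level $j\ge1$, let $u_Q(w)=(1-\operatorname{dist}_\infty(w,Q)/g_j)_+$. Define two $1$-Lipschitz classes.

- The class $\mathcal A_\beta$ has one feature for each cube $Q$, with value $p_ju_Q(w)$.
- The class $\mathcal B_\beta$ has one feature for each level $j$ and position $\sigma\in\{0,1\}^d$. Its value is $p_j\sum_Qu_Q(w)$, summed over the level-$j$ cubes at position $\sigma$ in their parents.

To each $Q$ associate an *edge* of experts. On this edge, $u_{Q'}=1$ for the strict ancestors $Q'$ of $Q$, the value $u_Q$ runs over $[0,1]$, and all other $u_{Q'}$ vanish. The edges form a tree rooted at the zero expert. In either class, every expert lies on an edge or is a uniform limit of endpoints of edges.

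**Both classes have $\gamma^a\le\beta$.** A level-$j$ edge has $\rho$-length $\varphi(p_j)\le2\sqrt{p_j}$. Let $J$ be the first level with $2\sqrt{p_J}\le\varepsilon$. Every expert is within $\varepsilon$ of the root or of an edge of level below $J$. For $j<J$ we have $2^{jd}\le(2/\varepsilon)^{2\beta}$. Hence the class is covered by
$$O\Big(1+\sum_{j<J}2^{jd}\sqrt{p_j}/\varepsilon\Big)=O\big(\varepsilon^{-2\beta}\log(2/\varepsilon)\big)$$
sets of diameter $O(\varepsilon)$. Lemma 4 applies.

**We have $\gamma^a(\mathcal A_\beta)\ge\beta$ and $\gamma^*(\mathcal B_\beta)\ge\beta$.** Take one parameter in each level-$J$ cube. At each level $j\le J$, present each of the $2^d$ candidate features $\lceil\log(2J)/p_J\rceil$ times. In $\mathcal A_\beta$ the candidates are the children of the cube identified so far. In $\mathcal B_\beta$ they are the pairs $(j,\sigma)$, so the design is fixed.

A wrong candidate produces only zeros. The right one produces a label $1$ with probability at least $1-1/(2J)$. Thus $S\ge2^{Jd}/2$ after $2^{Jd/\beta}\operatorname{poly}(J)$ rounds, which proves both claims.

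**We have $\gamma^*(\mathcal A_\beta)\le\gamma:=\max\{1/2,\beta/(1+\beta)\}$.** Fix a sequence in which $Q$ occurs $n_Q$ times. Write $p_Q=p_j$ for its level $j$. Let $P_{Q,p}$ be the likelihood on its edge, indexed by the varying probability $p\in[0,p_Q]$. Integrating along paths from the root gives
$$\sup_hP_h(y)\le P_0(y)+\sum_Q\int_0^{p_Q}|\partial_pP_{Q,p}(y)|\,dp.$$
With $K\sim\mathrm{Bin}(n_Q,p)$, the integrand sums over $y$ to
$$\frac{\mathbb E|K-n_Qp|}{p(1-p)}\le2\min\{2n_Q,\sqrt{n_Q/p}\}.$$
Since $1/2\le\gamma<1$, integration and Hölder's inequality yield
$$S\le1+4\sum_Q(n_Qp_Q)^\gamma\le1+4T^\gamma\Big(\sum_{j\ge1}2^{jd}p_j^{\max\{1,\beta\}}\Big)^{1-\gamma}\le1+4T^\gamma.$$

**All pairs.** Let $(\beta_1,\beta_2)$ satisfy the inequalities of the theorem. Place rescaled copies of $\mathcal B_{\beta_1}$ and $\mathcal A_{\beta_2}$ on disjoint cubes in $\mathcal W$, with disjoint sets of features. Each copy vanishes on the features of the other. By subadditivity, each constant of the union is the larger of the constants of its parts. The union therefore has $(\gamma^*,\gamma^a)=(\beta_1,\beta_2)$.

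Finally, $\gamma^a/\gamma^*\le1+\gamma^a\le1+d$, with equality at $(d/(d+1),d)$. ∎

## E Proof of Theorem 3

We use three published facts.

1. **Yomdin–Gromov parametrization** (see [19]). A bounded semialgebraic set of dimension $k$ is a finite union of images of $(0,1)^k$ under semialgebraic $C^1$ maps with bounded derivatives.
2. **Polynomial partitioning** [16, Theorem 0.3]. Given $n$ hypersurfaces of degree at most $\Delta$ in $\mathbb R^k$ and $D\ge1$, there is a nonzero polynomial $P$ of degree at most $D$ such that each component of $\{P\ne0\}$ meets at most $C(k,\Delta)n/D$ of them.
3. **Milnor–Thom bound** (see [16]). If $\deg P\le D$, then $\{P\ne0\}$ has $O(D^k)$ components.

Fact 2 applies to any list of zero sets of nonzero polynomials, with repetitions allowed. Indeed, adding a different hyperplane to each set makes them distinct hypersurfaces.

**Upper bounds.** By Fact 1 and subadditivity, it suffices to treat a semialgebraic family $g(v,x)$ that is uniformly Lipschitz in $v\in(0,1)^k$. The bound on $r_T^a$ then follows from [1].

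The graph of $g$ is described by signs of finitely many polynomials in $(v,x,s)$. Fix $x$, and multiply those polynomials that do not vanish identically in $(v,s)$. The product vanishes on the graph of $g(\cdot,x)$, because that graph has empty interior. So for all but finitely many $s$, the level set $\{g(\cdot,x)=s\}$ lies in the zero set of a nonzero polynomial. Its degree is bounded independently of $x$ and $s$.

Fix $x^T$ with $T\ge3$, and let $g_t$ be the truncation of $g(\cdot,x_t)$ with $\alpha=1/T$. Truncation costs a factor of at most $e^2$ in $S$. The values of $\operatorname{logit}g_t=\log(g_t/(1-g_t))$ lie in $[-\log(T+1),\log(T+1)]$.

Put $D=\lceil\sqrt{T\log T}\rceil$. For each $t$, choose $O(D\log T)$ nonexceptional levels of $\operatorname{logit}g_t$ that leave no gap longer than $1/D$ in this interval. Apply Fact 2 to the resulting $O(TD\log T)$ zero sets. Multiply $P$ by the linear forms $v_i-j/D$, for $1\le i\le k$ and $0\le j\le D$.

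We obtain $O(D^k)$ connected cells whose union is dense in $(0,1)^k$. Each cell $B$ lies in a grid cube of side $1/D$ and meets $O(T\log T)$ of the chosen level sets. The range of $g_t$ on $B$ is an interval, so
$$\sum_t\operatorname*{osc}_B\operatorname{logit}g_t\le\frac{O(T\log T)+T}D.$$
Cauchy–Schwarz applied to $\int_l^u\varphi'$ gives
$$(\varphi(u)-\varphi(l))^2\le\tfrac14(u-l)(\operatorname{logit}u-\operatorname{logit}l).$$
Consequently, the intersection $B'$ of $B$ with any cube of side $4^{-j}/D$ satisfies
$$V(B')\le C\cdot\frac{4^{-j}}D\cdot\frac{T\log T}D\le C4^{-j}.$$
Lemma 3, with $K_j=4^k$ and $\lambda=1$, gives $S(B)=O(1)$. Summing over the cells and using continuity, we get $S=O((T\log T)^{k/2})$.

**Lower bound.** A $k$-dimensional cell of $\mathcal W_0$ gives a semialgebraic family $g(v,x)$ on an open box in $\mathbb R^k$. It is continuous in $v$, and distinct $v$ give distinct experts. We show by induction on $j\le k$ that, after shrinking the box and changing coordinates, there are features with $g(v,x_i)=v_i$ for all $i\le j$.

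Suppose this holds for some $j<k$. By injectivity, some $g(\cdot,x)$ depends on $v_{j+1}$. This function is continuous, and is $C^1$ outside a closed semialgebraic set of lower dimension. Its derivative in $v_{j+1}$ is therefore nonzero at some point where it is $C^1$. By the inverse function theorem, it can replace $v_{j+1}$ as a local coordinate.

Thus the vectors $(h(x_1),\dots,h(x_k))$ fill a box. Present each $x_i$ for $\lfloor T/k\rfloor$ rounds. The Shtarkov sum of the box factors over the coordinates, and (1) gives $S\ge cT^{k/2}$.

**Tightness.** For $|w_i-s|$, give each coordinate $\lfloor T/k\rfloor$ rounds. The Shtarkov sum again factors, and Lemma 2 with $\beta=1$ gives both claims. ∎

## F Proof of Theorem 5

We assume $\tau\ge3$ until Section F.4.

### F.1 Lower bounds

Consider the parameters
$$w=\frac r2\Big(\frac{\theta_1}{\sqrt d},\dots,\frac{\theta_{d-1}}{\sqrt d},1\Big),\qquad r\in[1/2,1],\quad\theta_i\in[0,1].$$
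The feature $e_d$ has probability $r/2$. For $i<d$ and $s\in[0,1]$, the feature $(e_i-se_d/\sqrt d)/2$ has probability $\beta|\theta_i-s|$, where $\beta=r/(4\sqrt d)$. All these vectors lie in the unit ball.

Use $d$ blocks of $n=\lfloor T/d\rfloor$ rounds, so that $n\beta\ge\tau/16$. Present $e_d$ throughout the first block. By (1), its Shtarkov sum is at least $c\sqrt\tau$.

For each outcome of that block, fix $r$ at its maximum likelihood value. In the remaining blocks, use Lemma 2 for the corresponding $\beta$, with one block for each $\theta_i$. The maximizations over the $\theta_i$ are separate. The trees of Lemma 2 give
$$S\ge c\sqrt\tau\,(c\tau)^{d-1}.$$
Its sequences do not depend on $\beta$, so they form a fixed design with
$$S\ge c\sqrt\tau\,\big(c\sqrt{\tau\log\tau}\big)^{d-1}.$$

### F.2 Sequential upper bound

Write $w=r\theta$ with $r\in[0,1]$ and $\|\theta\|=1$. Comparing volumes in a spherical shell shows that the sphere has a $(1/\tau)$-net of size $N\le2d(3\tau)^{d-1}$. Apply (3) to this net and the link $r\min\{|z|,1\}$. Since $(T/\tau)^{2/3}=d$,
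$$P_{r\theta}(y)\le Ne^{4d}\int\tilde P_{r,v}(y)\,d\mu(v).$$
Neither $\mu$ nor the truncation level depends on $r$.

For fixed $v$, the likelihood $\tilde P_{r,v}(y)$ has the form $\prod_t(ra_t+(1-r)b_t)$ with $a_t,b_t\ge0$. By [17], any such product is at most $2\sqrt{T+1}$ times its average over $r\sim\mathrm{Beta}(\frac12,\frac12)$. The Bayesian predictor with the product prior on $(r,v)$ therefore has regret at most
$$\log N+4d+\log(2\sqrt{T+1})=(d-\tfrac12)\log\tau+O(d).$$

### F.3 Fixed design upper bound

Fix $x^T$ and put $\alpha=d/T\le1/3$. Define the $1$-Lipschitz functions
$$m_1(z)=\alpha+\operatorname{dist}(z,2\mathbb Z),\quad m_0(z)=\alpha+\operatorname{dist}(z,2\mathbb Z+1),\quad\kappa(z)=\alpha+\operatorname{dist}(z,\mathbb Z).$$
Since $m_0+m_1=1+2\alpha$, the formula
$$\tilde P_v(y)=\prod_t\frac{m_{y_t}(\langle v,x_t\rangle)}{1+2\alpha}$$
defines a distribution for every $v\in\mathbb R^d$. For $\|v\|\le1$ it is the likelihood of the truncated expert. Also put
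$$c_y(z,s)=\frac1{(\kappa(z)+s)(m_y(z)+s)}.$$

Let $G$ be standard normal and $0<s\le1$. A unimodal density sums over a translate of $\mathbb Z$ to at most one plus its maximum. So $U=\operatorname{dist}(z+sG,\mathbb Z)$ has density at most $4/s$. It follows that
$$\mathbb E\log_+^2\frac sU\le C,\qquad\mathbb E\frac1{\alpha+U}\le\frac{1+4\log(1+s/\alpha)}s,\qquad\mathbb EU^{-1/2}\le\frac6s.\tag{5}$$

**Lemma 6.** *For $z\in\mathbb R$, $s\in[0,1]$ and $y\in\{0,1\}$,*
$$\log m_y(z)-\mathbb E\log m_y(z+sG)\le Cs^2c_y(z,s)+C\alpha.$$

*Proof.* By shifting and reflecting, assume $y=1$ and $z\in[0,1]$. We may also assume $s>0$. Put $M=m_1(z)$.

If $M\le s$, then $s^2c_1(z,s)\ge1/4$, and the left side is at most $\mathbb E\log_+(s/U)\le C$.

Now let $M>s$ and $R=m_1(z+sG)/M$. The left side equals $\mathbb E(1-R)+\mathbb E(R-1-\log R)$. For all real $z'$ we have $m_1(z')\ge\alpha+z'-2(z'-1)_+$. Hence
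$$\mathbb E(1-R)\le\frac{2\,\mathbb E(sG-(1-z))_+}M\le\frac{Cs^2}{M(1-z+s)}.$$
If $1-z+s\ge\alpha$, this is at most $Cs^2c_1(z,s)$. Otherwise $s<\alpha$ and $M\ge1$, so it is at most $C\alpha$.

On the event $|sG|\le M/2$ we have $R-1-\log R\le(R-1)^2\le s^2G^2/M^2$. On its complement,
$$R-1-\log R\le|G|+\log(M/s)+\log_+(s/U).$$
By (5) and Cauchy–Schwarz, the complement contributes at most $C(1+\log(M/s))e^{-M^2/(16s^2)}\le Cs^2/M^2$. Finally, $s^2/M^2\le4s^2c_1(z,s)$. ∎

**Step 1: a Laplace-type inequality.** Let $\mu=\mathcal N(0,I/d)$, and put
$$\psi(v)=e^{-\tau(\|v\|-1)_+^2},\qquad A(v,y)=I+\frac1{d\tau}\sum_tc_{y_t}(\langle v,x_t\rangle,0)\,x_tx_t^\top.$$
We claim that, for all $\|w\|\le1$ and all $y$,
$$P_w(y)\le C^d\tau^{d/2}\,\mathbb E_\mu\Big[\psi(v)\tilde P_v(y)\sqrt{\det A(v,y)}\Big].\tag{6}$$

Put $z_t=\langle w,x_t\rangle$. By Brouwer's theorem on $[0,1]^T$, there are numbers $s_t\in[0,1]$ and a matrix $\Sigma$ with
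$$\Sigma^{-1}=d\tau I+\sum_tc_{y_t}(z_t,s_t)x_tx_t^\top,\qquad s_t^2=x_t^\top\Sigma x_t.$$
Taking traces gives $\operatorname{tr}\Sigma\le1/\tau$ and $\sum_ts_t^2c_{y_t}(z_t,s_t)\le d$.

Let $\nu=\mathcal N(w,\Sigma)$ and $\Lambda=\log\det(\Sigma^{-1}/(d\tau))$. The Gaussian formula for KL divergence, the trace bounds and Lemma 6 give
$$\mathrm{KL}(\nu\|\mu)\le\frac d2+\frac d2\log\tau+\frac\Lambda2,\qquad\mathbb E_\nu\log\psi\ge-1,\qquad\mathbb E_\nu\log\tilde P_v(y)\ge\log P_w(y)-Cd.$$

By Cauchy–Binet, $\log\det(I+\sum_te^{b_t}x_tx_t^\top)$ is the logarithm of a nonnegative combination of exponentials of sums of the $b_t$. It is therefore convex and nondecreasing in $(b_t)$. Jensen's inequality and the Lipschitz property of $\kappa$ and $m_y$ give
$$\mathbb E\log c_y(z+sG,0)\ge\log c_y(z,s).$$
Together these facts imply $\mathbb E_\nu\log\det A(v,y)\ge\Lambda$. Substituting all four estimates into (2) proves (6).

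**Step 2: summing over labels.** Write $\kappa_t=\kappa(\langle v,x_t\rangle)$. Under $\tilde P_v$, the weights $c_{y_t}(\langle v,x_t\rangle,0)$ are independent and have means at most $2/\kappa_t$. Let $\Gamma_J$ be the Gram determinant of $(x_t)_{t\in J}$. By Cauchy–Binet,
$$\mathbb E_{y\sim\tilde P_v}\det A(v,y)\le\Phi(v):=\sum_{|J|\le d}\Big(\frac2{d\tau}\Big)^{|J|}\Gamma_J\prod_{t\in J}\frac1{\kappa_t}.$$

Define
$$u(v)=\min\{\|v\|,\ (1-\|v\|)_++\tau^{-1/2}\}^{1/2}\le1.$$
Sum (6) over $y$ and use Cauchy–Schwarz twice to obtain
$$S\le C^d\tau^{d/2}\big(\mathbb E_\mu[\psi^2/u]\big)^{1/2}\big(\mathbb E_\mu[u\Phi]\big)^{1/2}.\tag{7}$$
The density of $\|v\|$ under $\mu$ is $O(\sqrt d)$. Hence
$$\mathbb E_\mu[\psi^2/u]\le C\sqrt d\left(\int_0^1\big(r^{-1/2}+(1-r)^{-1/2}\big)dr+\tau^{1/4}\int_0^\infty e^{-2\tau r^2}dr\right)\le C\sqrt d.$$

**Step 3: bounding $\mathbb E_\mu[u\Phi]$.** Fix $J$ with $\Gamma_J>0$. Let $b_t\in(0,1]$ be its Gram–Schmidt lengths, so that $\Gamma_J=\prod_tb_t^2$. Given the preceding inner products, $\langle v,x_t\rangle$ is Gaussian with standard deviation $s=b_t/\sqrt d$, and $s/\alpha\le\tau$. By (5), the conditional expectations satisfy
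$$\mathbb E\frac1{\kappa_t}\le\frac{C\sqrt d\log\tau}{b_t},\qquad\mathbb E\frac{(\kappa_t+\tau^{-1/2})^{1/2}}{\kappa_t}\le\frac{C\sqrt d}{b_t}.\tag{8}$$
If $|J|<d$, successive conditioning gives
$$\Gamma_J\,\mathbb E_\mu\Big[u\prod_{t\in J}\kappa_t^{-1}\Big]\le(C\sqrt d\log\tau)^{|J|}.$$

If $|J|=d$, we save one logarithm using
$$u(v)\,\Gamma_J^{1/4}\le\sum_{t\in J}(\kappa_t+\tau^{-1/2})^{1/2}.\tag{9}$$
To prove (9), first suppose that $|\langle v,x_t\rangle|\le1/2$ for all $t\in J$. Cramer's rule and Hadamard's inequality give
$$\|v\|\,\Gamma_J^{1/2}\le\sum_{t\in J}|\langle v,x_t\rangle|\le\sum_{t\in J}\kappa_t,$$
and we take square roots. Otherwise $|\langle v,x_t\rangle|>1/2$ for some $t\in J$. Then $(1-\|v\|)_+\le\kappa_t$, and (9) follows from $\Gamma_J\le1$.

Combining (8) and (9), and using $\Gamma_J^{3/4}\le\prod_tb_t$, we get
$$\Gamma_J\,\mathbb E_\mu\Big[u\prod_{t\in J}\kappa_t^{-1}\Big]\le d(C\sqrt d)^d(\log\tau)^{d-1}.$$

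There are at most $T^j/j!$ sets of size $j$, and $T\sqrt d/(d\tau)=d$. Therefore
$$\mathbb E_\mu[u\Phi]\le d(\log\tau)^{d-1}\sum_{j\le d}\frac{(Cd)^j}{j!}\le e^{Cd}(\log\tau)^{d-1}.$$
By (7), $S\le C^d\tau^{d/2}(\log\tau)^{(d-1)/2}$, as required.

### F.4 The range $\tau\le3$

Theorem 4 gives the upper bound. By Section F.1, there is an absolute constant $\tau_0\ge3$ such that $r_T^*\ge d'$ in dimension $d'$ whenever $T/(d')^{3/2}\ge\tau_0$. Restrict the class to
$$d'=\lfloor(T/\tau_0)^{2/3}\rfloor\le d$$
coordinates. If $d'\ge1$, this gives $r_T^*\ge cT^{2/3}$. If $d'=0$, then $T<\tau_0$, and the bound $r_T^*\ge r_1^*=\log2$ suffices. ∎
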